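# VALUE FUNCTIONS OF SIMPLE NONLINEAR CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which convex functions can be approximated by value functions of Murray's simple control problems, under his assumptions and with a free terminal state. With $n\ge2$ states and any fixed number $k\ge1$ of constraints, the value functions are dense among the convex functions if there are at least $n$ controls, and nowhere dense otherwise. With quadratic costs they are nowhere dense for any fixed numbers of controls and constraints. Yet if one auxiliary state is allowed, then one control, one constraint and the control cost $u^2$ suffice.

## 1. Introduction

In this paper we ask how general the "simple" problems of Murray [9] are. Their dynamics are linear, their cost is linear in the $n$ states and convex in the $m$ controls, and $k$ linear constraints tie the states to the controls. When the terminal state is free, the optimal value is a convex function of the initial state. Since the coefficients may change with time as often as we please, one might expect that a single control and a single constraint, used repeatedly, would come close to any convex function. We show that this is false for $n\ge2$. Under Murray's assumptions, no fixed number of constraints compensates for having fewer than $n$ controls, although one extra state does. The obstruction comes from the dual problem. The gaps between several primal and several dual solutions form a matrix that decreases to zero with time, and we construct a convex function near which this matrix can hardly decrease at all. The main results are Theorems 2 and 3.

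Related representation theorems are known for parametric programs [1], [6] and for convex neural networks [3]. There the size of the model, or its dependence on the state, is unrestricted. Without convexity, simple controlled flows approximate arbitrary maps in $L^p$ when $n\ge2$, with no extra states [8]. The closest negative results known to us concern sums. Shephard [11] showed that indecomposable polytopes resist approximation by Minkowski sums, and Johansen [7] and Bronshtein [2] showed that indecomposable convex functions are dense. This does not settle our question, because controls also act by infimal convolution, which can create indecomposable functions. For instance, the support function of any polytope is an infimal convolution of linear functions on rays.

We borrow gap (or slack) matrices and their coverings by rectangles from Yannakakis [12], and the use of algebraically independent vertices from [4]. The running maximum in Theorem 3 was used for neural networks by Hanin [5].

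## 2. The primal and dual problems

With $T=[t_0,t_1]$, $x(t)\in\mathbf R^n$ and $u(t)\in\mathbf R^m$, the primal problem is

$$\text{(P)}\qquad\text{minimize }\int_T[ax+f(t,u)]\,dt$$

subject to

$$\dot x=Ax+Bu+c,\qquad x(t_0)=x_0,\qquad Cx+Eu+d\ge0,\qquad u\ge0 .$$

Here $C$ has $k$ rows, the coefficients are bounded measurable functions of $t$, and $f$ is a convex normal integrand with conjugate $f^*$. The dual problem is

$$\text{(D)}\qquad\text{minimize }p(t_0)x_0+\int_T[pc+wd+f^*(t,u^*)]\,dt$$

subject to

$$\dot p=-pA-wC+a,\qquad p(t_1)=0,\qquad pB+wE\le u^*,\qquad w\ge0 .$$

States and costates are absolutely continuous, and controls are measurable. Throughout we take $n\ge2$ and impose the four assumptions of [9].

ASSUMPTION 1. $f(t,u)$ is finite for $u\ge0$, and $f(t,\lambda u)/\lambda\to\infty$ as $\lambda\to\infty$ for each nonzero $u\ge0$.

ASSUMPTION 2. $E(t)$ is nonnegative, and each of its rows has an entry not less than some fixed positive number.

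ASSUMPTIONS 3 AND 4. Every vector in $\mathbf R^m$ is majorised by some $u$, and by some $u^*$, for which $f(\cdot,u)$ and $f^*(\cdot,u^*)$ have summable upper bounds.

Both problems then have optimal solutions, and $\min\text{(P)}=-\min\text{(D)}$. This is [9, Proposition 4 and the remark following it], which rests on [10]. The *value function* $V(x_0)=\min\text{(P)}$ therefore lies in the space $\mathcal C_n$ of finite convex functions on $\mathbf R^n$, to which we give the topology of uniform convergence on compact sets. We call $f$ *quadratic* if each $f(t,\cdot)$ is a strictly convex polynomial of degree two.

DEFINITIONS. A *configuration* consists of finitely many *points* $(x_v,y_v)\in\mathbf R^n\times\mathbf R$ and finitely many *planes*, that is, affine functions $\psi_\sigma$ on $\mathbf R^n$ with slopes $g_\sigma$. Its *gap matrix* is

$$S(v,\sigma)=y_v-\psi_\sigma(x_v),$$

and $(v,\sigma)$ is a *contact* if $S(v,\sigma)=0$.

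A *motion* assigns a velocity $(\xi_v,\eta_v)$ to each point and an affine function $\varphi_\sigma$, with slope $\pi_\sigma$, to each plane. An element is *at rest* if it is assigned zero. The *matrix of the motion* is the resulting rate of change of $S$,

$$M(v,\sigma)=\eta_v-g_\sigma\xi_v-\varphi_\sigma(x_v).\tag{1}$$

A *similarity* is a motion of the form

$$\xi_v=\alpha(x_v),\qquad\eta_v=\beta y_v+h(x_v),\qquad\varphi_\sigma=\beta\psi_\sigma+h-g_\sigma\alpha,$$

with $\alpha$ and $h$ affine and $\beta\in\mathbf R$. Its matrix is $\beta S$. It is *trivial* if $\beta=0$.

The *centred rank* of a matrix $M$ is the rank of the bilinear form $\lambda M\mu$ on vectors $\lambda,\mu$ whose entries sum to zero. For such vectors, writing $x(\lambda)=\sum\lambda_vx_v$ and so on, we have

$$\lambda S\mu=-g(\mu)x(\lambda),\qquad\lambda M\mu=-g(\mu)\xi(\lambda)-\pi(\mu)x(\lambda).\tag{2}$$

Thus $S$ has centred rank at most $n$, with equality exactly when the $x_v$ and the $g_\sigma$ each span $\mathbf R^n$ affinely. In that case (1) shows that

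$$M\text{ is the matrix of a motion}\iff\lambda M\mu=0\text{ whenever }x(\lambda)=0\text{ and }g(\mu)=0.\tag{3}$$

These $\lambda$ and $\mu$ make up the left and right null spaces of the centred form of $S$, so the condition depends on $S$ alone.

DEFINITION. The cone $\mathcal M_\kappa$ consists of the sums $\Gamma+\Theta_1+\dots+\Theta_\kappa$ of nonnegative matrices in which each $\Theta_i$ has rank at most one, and $\Gamma$ either has centred rank less than $n$ or satisfies

$$\Gamma(v,\sigma)^{1/2}\le\Gamma(v,\sigma')^{1/2}+\Gamma(v',\sigma')^{1/2}+\Gamma(v',\sigma)^{1/2}\quad\text{for all }v,v',\sigma,\sigma'.\tag{4}$$

This cone is closed, because each term is bounded by the sum.

Now take finitely many feasible solutions $(x_v,u_v)$ of (P), with any initial states, and finitely many feasible solutions $(p_\sigma,w_\sigma,u^*_\sigma)$ of (D), all of finite cost. At each time they determine a configuration, with

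$$y_v(t)=\int_t^{t_1}[ax_v+f(s,u_v)]\,ds,\qquad\psi_\sigma(t,x)=-p_\sigma(t)x-\int_t^{t_1}[p_\sigma c+w_\sigma d+f^*(s,u_\sigma^*)]\,ds .$$

Its gap matrix $S(t)$ is absolutely continuous, and $S(t_1)=0$.

PROPOSITION 1. *For almost every $t$, $-\dot S(t)$ is nonnegative and is the matrix of a motion. It belongs to $\mathcal M_k$ if $m<n$, to $\mathcal M_{m+k}$ if $f$ is quadratic, and to $\mathcal M_0$ if $\operatorname{rank}B(t)+\operatorname{rank}C(t)<n$.*

PROOF. The motion is given by the negatives of the time derivatives. Omitting subscripts, the differential equations give

$$\begin{aligned}-\dot S&=f(t,u)+f^*(t,u^*)+wd-pBu+wCx\\&=[f(t,u)+f^*(t,u^*)-u^*u]+(u^*-pB-wE)u+w(Cx+Eu+d).\end{aligned}$$

The three terms on the second line are nonnegative. The last two are sums of $m$ and of $k$ nonnegative matrices of rank at most one.

The first two terms together equal $f(t,u)+f^*(t,u^*)-(pB+wE)u$, which has centred rank at most $m$. If $f$ is quadratic, the first term is the squared distance from $u$ to $\nabla f^*(t,u^*)$ in a Euclidean norm, and so satisfies (4). Finally, the first line has centred rank at most $\operatorname{rank}B+\operatorname{rank}C$. *Q.E.D.*

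## 3. Motions of a generic mesh

We use Freudenthal's triangulation of $\mathbf Z^n$. Let $e_1,\dots,e_n$ be the standard basis and put $e_0=-(e_1+\dots+e_n)$. A *simplex* is the vertex set of a closed lattice path that takes each of the steps $e_0,\dots,e_n$ once. The corresponding cells are those cut out by the hyperplanes $z_i-z_j\in\mathbf Z$, where $0\le i<j\le n$ and $z_0=0$. Two vertices are *neighbours* if they share a simplex. Lattice distances are measured in the maximum norm.

A *helix* is a doubly infinite path $(v_l)$ that repeats $n$ of the steps in a fixed cyclic order. Each set $\sigma_l=\{v_{l-n},\dots,v_l\}$ is then a simplex. We need two facts about helices.

* Two simplices with a common facet are consecutive on some helix. To see this, start the closed path of the first at the vertex to be dropped, and omit the step that returns to it.
* If $v$ and $v^*$ are neighbours, some helix through $v$ misses $v^*$. Indeed $v^*-v=\pm\sum_{j\in J}e_j$ with $1\le|J|\le n-1$. Omit one step outside $J$, and take another immediately after $v$ or immediately before $v$, according to the sign.

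DEFINITIONS. A *mesh* over a lattice box $Q$ has one point for each $v\in Q$ and, for each simplex in $Q$, the plane through its $n+1$ points. It is *generic* if the coordinates of all its points are algebraically independent over $\mathbf Q$. A *rectangle* is the product of a set of points and a set of planes.

PROPOSITION 2. *For each $N$ there is an $R=R(n,N)$ with the following property. Take a generic mesh over a box whose sides are at least $R$, and a motion whose matrix $M$ vanishes at the contacts. Suppose the contacts are covered by $N$ rectangles, on each of which $M$ has centred rank less than $n$. Then, after a trivial motion is subtracted, every vertex is within distance $R$ of a simplex whose plane and points are at rest.*

PROOF. The idea is that boundedly many numbers determine the whole motion, and they can be adapted to only boundedly many vertices.

We use the following consequence of the additivity of transcendence degree. Suppose a field is generated by $D$ real numbers and the coordinates of certain vertices. Then, after at most $D$ further vertices are discarded, the coordinates of all the others are algebraically independent over that field.

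*Step 1. Linear relations.* For each rectangle, form the affine hull in $\mathbf R^{2n}$ of its pairs $(x_v,\xi_v)$, and that of its pairs $(g_\sigma,\pi_\sigma)$. All these hulls are defined over a field $K_0$ with at most $4nN(2n+1)$ generators. Put

$$D=4nN(2n+1)+(n+1)(n+2).$$

Discard a set $Z_0$ of at most $D$ vertices so that the remaining coordinates are independent over $K_0$. A rational function of these coordinates over $K_0$ is then nonzero at our mesh whenever it is nonzero for some position of the points. We refer to this as *genericity*.

Let $(v,\sigma)$ be a contact with $\sigma$ disjoint from $Z_0$, and choose a rectangle containing it. By genericity, neither $x_v$ nor $g_\sigma$ lies in a proper affine subspace defined over $K_0$. Both hulls therefore project onto $\mathbf R^n$. So on this rectangle

$$\xi_v\in\alpha(x_v)+W,\qquad\pi_\sigma\in\alpha'(g_\sigma)+U,\tag{5}$$

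where the affine maps $\alpha,\alpha'$ and the subspaces

$$W=\{\xi(\lambda):x(\lambda)=0\},\qquad U=\{\pi(\mu):g(\mu)=0\}$$

are defined over $K_0$. By (2), the centred form of $M$ has a zero block on $\{x(\lambda)=0\}\times\{g(\mu)=0\}$, and the two adjoining blocks have ranks $\dim W$ and $\dim U$. Hence

$$\dim W+\dim U\le n-1.\tag{6}$$

At every contact we also have

$$\eta_v-g_\sigma\xi_v=\varphi_\sigma(x_v).\tag{7}$$

By genericity, (5) and the equations (7) at any $\dim U+1$ vertices of $\sigma$ form a nonsingular linear system for $\varphi_\sigma$.

*Step 2. Propagation.* Let $K$ be a field containing $K_0$. Call a vertex *usable* if it lies in $Q\setminus Z_0$ and its coordinates lie in $K$. Call a vertex *known* if its velocity has entries in $K$. Call a simplex known if its vertices are known and $\varphi_\sigma$ has coefficients in $K$. We claim that, on a helix,

$$\text{if }\sigma_l\text{ is known and }v_{l-n},\dots,v_{l+n}\text{ are usable, then }\sigma_{l+1}\text{ is known.}\tag{8}$$

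Among the contacts $(v_{l+1},\sigma_{l+j})$, $1\le j\le n$, choose one whose $W$ has the least dimension, say $r$. By (6), each of these contacts has $\dim U+1\le n-r$. For $j\le r+1$, the simplex $\sigma_{l+j}$ shares at least $n-r$ vertices with $\sigma_l$, so $\varphi_{\sigma_{l+j}}$ has coefficients in $K$.

For $1\le j\le r$, the function $\psi_{\sigma_{l+j+1}}-\psi_{\sigma_{l+j}}$ vanishes at the vertices $v_{l+1},\dots,v_{l+j}$ but not at $v_{l+j+1}$. The slopes of these $r$ functions are therefore linearly independent. After a suitable linear change of the positions $x_v$ they would be independent on $W$, so by genericity they are so already. Thus (5) and $r+1$ of the equations (7) determine the velocity of $v_{l+1}$ over $K$. This proves (8).

Consider a lattice path such that every lattice point within distance $2$ of it is usable. By (8) and the first fact about helices, if one simplex meeting the path is known, then all of them are.

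For $Z\subset Q$, call a vertex *clear* if each of its lattice coordinates differs by more than $8$ from the corresponding coordinate of every member of $Z$ and of every corner of $Q$. Let $G(Z)$ be the union of the lattice segments, parallel to the axes, that join clear vertices. This set is connected. Because $n\ge2$, it stays more than $8$ away from $Z$ and from the boundary. If the box is large enough, every vertex is within $17(|Z|+2)$ of a clear one.

Choose a cube $Q_0\subset Q\setminus Z_0$ of radius $17(2D+2)+2$. Adjoin to $K_0$ the coordinates of all points over $Q_0$, and the motion of one simplex at its centre. Call the result $K_1$. Discard a set $Z_1$ of at most $D$ vertices so that the coordinates outside $Q_0\cup Z_1$ are independent over $K_1$, and put

$$G=G(Z_0\cup Z_1\cup Q_0).$$

Fix $v^*\in G$. Let $K$ be generated over $K_1$ by the coordinates of the vertices outside $Z_0\cup Z_1\cup\{v^*\}$. The coordinates of $v^*$ are algebraically independent over $K$.

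We show that every neighbour of $v^*$ is known. From the centre of $Q_0$, travel within $Q_0$ to $G(Z_0\cup Z_1)$. Continue along that set towards $v^*$, and stop on first coming to distance $4$ from it. The lattice sphere of radius $4$ about $v^*$ is connected, so every simplex meeting it is known. Any neighbour of $v^*$ can be reached from this sphere along a helix that misses $v^*$, and (8) applies along that helix.

*Step 3. The simplices at $v^*$ move by a similarity.* Write $(x,y)$ and $(\xi,\eta)$ for the position and velocity of $v^*$. For a simplex $\sigma$ containing $v^*$, choose affine functions $\ell\ne0$ and $\psi$ over $K$ such that $\ell(x_v)=0$ and $\psi(x_v)=y_v$ at its other $n$ vertices. Then

$$\psi_\sigma=\psi+\tau\ell,\qquad\tau=(y-\psi(x))/\ell(x).$$

Solve for $\varphi_\sigma$ as in Step 1, using $\dim U+1\le n$ of these other vertices. The system has its matrix over $K$, and its right side is affine in $\tau$. Hence $\varphi_\sigma=\varphi+\tau\varphi'$, where $\varphi$ and $\varphi'$ are affine functions over $K$. With all functions evaluated at $x$, equation (7) at $v^*$ becomes

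$$\ell\,(\eta-\nabla\psi\,\xi-\varphi)=(y-\psi)(\nabla\ell\,\xi+\varphi').\tag{9}$$

By (5) and (6), there is also a nonzero row vector $\omega$ over $K_0$ such that $\omega\xi$ is an affine function of $x$ over $K_0$.

In the lattice itself, with $v^*$ at the origin, each hyperplane $z_i-z_{i+1}=1$ (indices modulo $n+1$) carries a facet opposite $v^*$. These $n+1$ hyperplanes bound a simplex. By genericity, the corresponding functions $\ell_0,\dots,\ell_n$ of our mesh can be scaled to be the barycentric coordinates of a simplex. Again by genericity, $\omega$ takes distinct values $\omega_i$ at its corners. Thus

$$\sum\ell_i=1,\qquad\sum\omega_i\ell_i(x)=\omega x.$$

Divide the $n+1$ corresponding equations (9) by $y$, and regard $\eta/y$ and $\xi$ as the unknowns. As $y\to\infty$, the matrix of this system tends to the invertible matrix with rows $(\ell_i,-\nabla\ell_i)$. So $\xi$ and $\eta$ are rational functions of $(x,y)$ over $K$, with expansions

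$$\eta=y\eta_1+\eta_0+\cdots,\qquad\xi=\xi_0+\xi_1/y+\cdots$$

whose coefficients lie in $K(x)$. Since $(x,y)$ is independent over $K$, all our equations are identities in $(x,y)$. In particular, $\omega\xi_0$ is affine and $\omega\xi_1=0$.

The terms of order $y$ in (9) give

$$\ell_i\eta_1-\nabla\ell_i\,\xi_0=\varphi_i'.$$

Summing over $i$ shows that $\eta_1$ is affine. Summing with weights $\omega_i$ shows that $(\omega x)\eta_1$ is affine. Hence $\eta_1$ is a constant, and then $\xi_0$ is affine. Subtract the similarity with $\alpha=\xi_0$, $\beta=\eta_1$ and $h=0$. This preserves (7) and the form of (9), and it leaves $\eta_1$, $\xi_0$ and each $\varphi_i'$ equal to zero.

The terms of order zero now give $\ell_i(\eta_0-\varphi_i)=\nabla\ell_i\,\xi_1$. The same two summations yield $\eta_0=\sum\ell_i\varphi_i$ and

$$\sum_{i<j}(\omega_i-\omega_j)\,\ell_i\ell_j\,(\varphi_j-\varphi_i)=0.$$

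On the line through corners $i$ and $j$, this says that $\varphi_i=\varphi_j$. So all the $\varphi_j$ agree at every corner, and they are one affine function $h$. Subtract the trivial motion with this $h$ and $\alpha=0$. Our $n+1$ equations become homogeneous, and so $\xi=0$ and $\eta=0$.

For every $\sigma$ containing $v^*$ we now have $\varphi(x)+\tau\varphi'(x)=0$ identically, and hence $\varphi_\sigma=0$. Let $v$ be another vertex of $\sigma$. Apply (7) at $v$ to $\sigma$ and to the $n-1$ adjacent simplices that contain both $v$ and $v^*$. The differences of slopes are nonzero normals to the common facets, so $\xi_v$ is parallel to $x-x_v$. But $\xi_v$ and $x_v$ have entries in $K$, since the similarities we subtracted are defined over $K$. As $n\ge2$, it follows that $\xi_v=0$, and then $\eta_v=0$.

The original motion therefore agrees with a similarity on all the simplices containing $v^*$.

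*Step 4. Conclusion.* Neighbouring vertices of $G$ share two adjacent simplices. These have $n+2$ affinely independent points, whose velocities determine a similarity. Since $G$ is connected, a single similarity describes the motion of all simplices meeting $G$, and $M=\beta S$ there.

If $R$ is large, we can choose $Nn+1$ pairwise disjoint simplices meeting $G$, and one contact in each. Some $n+1$ of these contacts lie in the same rectangle. By algebraic independence, $S$ has centred rank $n$ on their points and planes. Hence $\beta=0$.

Finally, every vertex is within a distance of $G$ that is bounded in terms of $n$ and $N$. *Q.E.D.*

## 4. Construction of a rigid convex function

Proposition 2 leaves parts of the mesh free to move, and a control problem could dismantle those parts one at a time. We prevent this by surrounding the mesh with a frame and using the sign of $M$.

THEOREM 1. *For each $\kappa$ there is a configuration, with a gap matrix $S^0\ge0$ of centred rank $n$, such that*

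(a) *each point has a contact, and each plane exceeds all the others on some open set;*

(b) *if the matrix of a motion lies in $\mathcal M_\kappa$ and vanishes at the contacts, then it is zero.*

PROOF. *Step 1. A smooth function.* Let $b_0,\dots,b_n$ be unit vectors with $b_i\cdot b_j=-1/n$ for $i\ne j$, and let $\theta=3/(4n)$. The function

$$\max_i\max\{\theta\,b_i\cdot x,\ -b_i\cdot x-1/(2n)\}$$

is affine with slope $\theta b_i$ near $b_i$, because $\theta>1/(2n)$. It is affine with slope $-b_i$ near $-\theta b_i$, because $1/(4n)>\theta^2/n$. Convolve it with a radial mollifier of small support and add $|x|^2/(10n)$. The result $F$ is smooth and strongly convex, with

$$\nabla F(b_i)=\frac{19}{20n}\,b_i,\qquad\nabla F(-\theta b_i)=-\Big(1+\frac{\theta}{5n}\Big)b_i .$$

Let $X$ be the interior of the convex hull of the $b_i$, and let $Y$ be the interior of the convex hull of the $\nabla F(-\theta b_i)$. Then

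$$-\theta b_i\in X,\qquad\nabla F(b_i)\in Y.\tag{10}$$

By symmetry, $\nabla F$ maps each line $\mathbf Rb_i$ increasingly onto itself and fixes $0$. So the $2n+2$ segments $[0,b_i)$ and $[0,-\theta b_i)$ lie in the open set

$$O=\{x\in X:\nabla F(x)\in Y\}.$$

*Step 2. The frame.* Take a small $\delta>0$. Let $\psi_i$ be the tangent plane to $F$ at $b_i$, raised by $\delta$, and put $H_i=\{F\le\psi_i\}$. Dually, let $P_i$ be the point $(-\theta b_i,F(-\theta b_i)-\delta)$, and let $H_i'$ be the set of slopes of the planes through $P_i$ that nowhere exceed $F$. Then $H_i'$ is a sublevel set of $F^*$ minus an affine function. The sets $H_i$ and $H_i'$ are smooth, strictly convex bodies, and they shrink to $b_i$ and $\nabla F(-\theta b_i)$ as $\delta\to0$.

Let $\hat x_i$ and $\hat g_i$ be the points where the segments from $0$ to $b_i$ and to $\nabla F(-\theta b_i)$ first meet $H_i$ and $H_i'$ respectively. The *frame* consists of

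* the planes $\psi_i$, each with the two points on it above $\hat x_i$ and $b_i$;
* the points $P_i$, each with the two planes through it of slopes $\hat g_i$ and $\nabla F(-\theta b_i)$.

For small $\delta$, the strict convexity of $F$ makes all other gaps within the frame positive.

Remove the sets $H_i$ and $(\nabla F)^{-1}(H_i')$ from $O$, and let $\Omega$ be the component of the remainder that contains $0$. Over $\Omega$, the graph of $F$ lies strictly above the planes of the frame, and its tangent planes lie strictly below the points of the frame.

The set $\Omega$ contains all points near $\hat x_i$ that are outside $H_i$. Two such points on a tangent line to $H_i$ have midpoint $\hat x_i$, so $\hat x_i\in\operatorname{conv}\Omega$. Likewise $\hat g_i\in\operatorname{conv}\nabla F(\Omega)$. Both hulls are open. By (10), for small $\delta$ they also contain the points $-\theta b_i$ and $\nabla F(b_i)$ respectively. We can therefore choose a finite set $\Omega_0\subset\Omega$ such that, for all $i$,

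$$\hat x_i,\ -\theta b_i\in\operatorname{int}\operatorname{conv}\Omega_0,\qquad\hat g_i,\ \nabla F(b_i)\in\operatorname{int}\operatorname{conv}\nabla F(\Omega_0).\tag{11}$$

*Step 3. The mesh.* Put $q(z)=\sum_{0\le i<j\le n}(z_i-z_j)^2$, again with $z_0=0$. For a cell $\{l_{ij}\le z_i-z_j\le l_{ij}+1\}$, the difference between $q$ and its affine interpolant is

$$\sum_{i<j}(z_i-z_j-l_{ij})(z_i-z_j-l_{ij}-1).\tag{12}$$

This is positive at every lattice point outside the cell.

Choose a smooth embedded arc $\gamma:[0,s_0]\to\Omega$ through $\Omega_0$. By reparametrising and applying the Gram–Schmidt process, we obtain vector fields $\gamma_2,\dots,\gamma_n$ along it such that the derivative of

$$\chi(z)=\gamma(z_1)+\sum_{i\ge2}z_i\gamma_i(z_1)$$

pulls the Hessian of $F$ back to that of $q$ all along the $z_1$-axis. Near this segment of the axis, $\chi$ is a diffeomorphism.

Take an integer $R$ from Proposition 2 with $N=2^\kappa$. For small $\epsilon$, form the mesh over $[0,\lfloor s_0/\epsilon\rfloor]\times[0,R]^{n-1}$ with $x_v=\chi(\epsilon v)$ and $y_v=F(x_v)$. The slope of each plane is within $O(\epsilon)$ of $\nabla F$ at its vertices.

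We claim that $S(v,\sigma)>0$ for $v\notin\sigma$ when $\epsilon$ is small. If $S(v,\sigma)\le0$, then strong convexity puts $x_v$ within $O(\epsilon)$ of the vertices of $\sigma$. So $v$ is at a bounded lattice distance from $\sigma$. For such pairs $S(v,\sigma)/\epsilon^2$ tends uniformly to (12), and the claim follows.

For small $\epsilon$, the gaps between the mesh and the frame are also positive, the positions $x_v$ of the mesh lie in $X$, and its slopes lie in $Y$. Perturb the points of the mesh slightly to make it generic, keeping all these properties. The mesh and the frame together form our configuration. Its positions and its slopes both span $\mathbf R^n$ affinely.

Each point has a contact. A plane of the mesh exceeds all the others at the barycentre of its simplex, and $\psi_i$ does so at $b_i$. The two planes through $P_i$ do so on opposite sides of $-\theta b_i$. This proves (a).

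*Step 4. Rigidity.* Let $M=\Gamma+\sum\Theta_i$ be as in (b). Every term vanishes at the contacts. Write $\Theta_i(v,\sigma)=s_i(v)w_i(\sigma)$. The $2^\kappa$ rectangles

$$\{v:s_i(v)=0\text{ for }i\in I\}\times\{\sigma:w_i(\sigma)=0\text{ for }i\notin I\},\qquad I\subset\{1,\dots,\kappa\},$$

cover the contacts, and $M=\Gamma$ on each. If $\Gamma$ satisfies (4), then it vanishes on the whole mesh, because any point and plane of the mesh are joined by a chain of contacts. Otherwise $\Gamma$ has centred rank less than $n$. In either case Proposition 2 applies. Subtract its trivial motion from the entire configuration.

Call a position *enclosed* if it is interior to the convex hull of the positions of the points at rest. Define enclosed slopes in the same way. Elements of the mesh at rest come within $O(\epsilon)$ of each member of $\Omega_0$ and of $\nabla F(\Omega_0)$, uniformly over all motions considered. So if $\epsilon$ was chosen small enough, the positions and slopes listed in (11) are enclosed.

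Since $M\ge0$, each affine function $g\mapsto\eta_v-g\xi_v$ is nonnegative at the slopes of the planes at rest. Similarly, each $-\varphi_\sigma$ is nonnegative at the positions of the points at rest. At an enclosed slope or position, these functions are positive unless they vanish identically. Hence (1) gives three rules for a contact $(v,\sigma)$.

(i) If $x_v$ and $g_\sigma$ are enclosed, then $v$ and $\sigma$ are at rest.

(ii) If $\sigma$ is at rest and $g_\sigma$ is enclosed, then $v$ is at rest.

(iii) If $v$ is at rest and $x_v$ is enclosed, then $\sigma$ is at rest.

By (i), the plane $\psi_i$ and its point above $\hat x_i$ are at rest, and so are $P_i$ and its plane of slope $\hat g_i$. By (ii) and (iii), the whole frame is at rest. Now all of $X$ and $Y$ are enclosed, so by (i) the whole mesh is at rest. Thus $M=0$. *Q.E.D.*

This rigidity survives small perturbations. Let $\|M\|$ be the sum of the absolute values of the entries of $M$, and let $\|M\|_0$ be the same sum taken over the contacts of $S^0$.

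PROPOSITION 3. *There are $\rho>0$ and $L<\infty$ such that $\|M\|\le L\|M\|_0$ whenever $M\in\mathcal M_\kappa$ is the matrix of a motion of a configuration, with the same labels, whose gap matrix satisfies $\|S-S^0\|<\rho$.*

PROOF. Otherwise there are $S_j\to S^0$ and corresponding $M_j$ with $\|M_j\|=1$ and $\|M_j\|_0\to0$. A cluster point $M$ of the $M_j$ is nonzero, lies in $\mathcal M_\kappa$ and vanishes at the contacts.

For large $j$ the centred rank of $S_j$ is exactly $n$, so the null spaces in (3) converge to those of $S^0$. Hence $M$ is the matrix of a motion of the configuration in Theorem 1, contrary to (b). *Q.E.D.*

## 5. Density of the value functions

In each class below, the interval $T$ and all the data may vary, subject only to Assumptions 1 to 4 and the restrictions stated. No common bound is placed on the coefficients.

THEOREM 2. *Let $n\ge2$.*

(a) *Fix $m\ge1$ and $k\ge1$. The value functions of* (P) *are dense in $\mathcal C_n$ if $m\ge n$, and nowhere dense if $m<n$.*

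(b) *For any fixed $m$ and $k$, the value functions with quadratic $f$ are nowhere dense.*

(c) *Let $m$ and $k$ be unrestricted, but require $\operatorname{rank}B(t)\le r_B$ and $\operatorname{rank}C(t)\le r_C$, where $r_C\ge1$. The value functions are dense if $r_B+r_C\ge n$, and nowhere dense otherwise.*

PROOF. We treat the negative assertions together. Let $\kappa$ be $k$, $m+k$ or $0$ respectively. Take the configuration of Theorem 1 and put $V^0=\max_\sigma\psi_\sigma$, so that $V^0(x_v)=y_v$. For each $\sigma$ choose a ball on which $V^0=\psi_\sigma$. Let $\mathcal B$ be a closed ball containing all these balls and all the $x_v$.

Suppose that value functions $V$ of the class come arbitrarily close to $V^0$ on $\mathcal B$. For such a $V$, take an optimal solution of (P) from each $x_v$. For each $\sigma$, take an optimal solution of (D) with $x_0$ at the centre of the chosen ball.

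By duality, $\psi_\sigma(t_0,\cdot)$ supports $V$ at that centre, so it approaches $\psi_\sigma$ as $V$ approaches $V^0$. Also $y_v(t_0)=V(x_v)$. We may therefore make $\epsilon=\|S(t_0)-S^0\|$ so small that

$$(1+L)\epsilon<\min\{\rho,\|S^0\|\}.$$

By Proposition 1, the entries of $S(t)$ decrease to zero. For as long as $\|S(t)-S^0\|<\rho$, Proposition 3 gives

$$\|S(t_0)-S(t)\|=\int_{t_0}^t\|\dot S\|\,ds\le L\int_{t_0}^t\|\dot S\|_0\,ds\le L\|S(t_0)\|_0\le L\epsilon.$$

By continuity, $\|S(t)-S^0\|\le(1+L)\epsilon$ on all of $T$. This contradicts $S(t_1)=0$. So no function agreeing with $V^0$ on $\mathcal B$ belongs to the closure of the class.

For $r,s>0$ and $h$ affine, the same is true of $h(x)+sV^0(x/r)$ on $r\mathcal B$, since the transformed configuration has gap matrix $sS^0$. Given any $\bar V\in\mathcal C_n$, let $h$ be a supporting plane at $0$, raised slightly. If $r$ and then $s$ are small, the convex function

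$$\max\{\bar V(x),\ h(x)+sV^0(x/r)\}$$

equals its second entry on $r\mathcal B$, and it is close to $\bar V$ on any prescribed compact set. The closure of the class therefore has empty interior.

For the positive assertions it suffices to approximate a finite maximum $\bar V=\max_jh_j$ of affine functions on a cube $[-R,R]^n$. Let $\Lambda$ bound the norms of their slopes, and let $\mathbf 1=(1,\dots,1)$. We use data that are constant on successive unit intervals. Unspecified coefficients are zero, and an unused constraint reads $u_1\ge0$.

In (a) we may take $m=n$, since further controls can be left idle. On the first interval put

$$z=u-R\mathbf 1,\qquad\dot x=-z,\qquad f=\bar V(z)+\epsilon|u|^2.$$

On $2n$ further intervals, keep $x$ constant, take $f=|u|^2$, and impose in turn the constraints $u_1\pm\lambda x_i\ge0$. Together these intervals contribute the least cost $\lambda^2|x|^2$. By Jensen's inequality,

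$$V(x_0)\ge\min_x\{\bar V(x_0-x)+\lambda^2|x|^2\}\ge\bar V(x_0)-\Lambda^2/(4\lambda^2).$$

The choice $z=x_0$ gives $V\le\bar V+O(\epsilon)$ on the cube. Now let $\lambda\to\infty$ and $\epsilon\to0$.

In (c), split $x=(x',x'')$ with $\dim x'\le r_B$ and $\dim x''\le r_C$. Use controls $(u_1,u')$ with $\dim u'=\dim x'$, and put

$$z=u'-R\mathbf 1,\qquad\vartheta(u)=u_1+\Lambda\,\mathbf 1\cdot u'-R'.$$

On the first interval take $\dot x'=-z$, $\dot x''=0$ and $f=\vartheta(u)+\epsilon|u|^2$, with the constraints $\vartheta(u)\ge h_j(z,x'')$. These satisfy Assumption 2. Then penalise $|x'|^2$ as before, using matrices $C$ of rank one.

The lower estimate is unchanged. For the upper one take $z=x_0'$, and choose $u_1$ so that $\vartheta(u)=\bar V(x_0)$. If $R'$ is large, then $u_1\ge0$ throughout the cube. *Q.E.D.*

COROLLARY 1. *For $n\ge2$, a dense $G_\delta$ subset of $\mathcal C_n$ consists of functions that cannot be approximated with $m<n$ and any fixed $k$, nor with quadratic $f$ and any fixed $m$ and $k$. For each one of these classes, some real analytic, strongly convex function cannot be approximated.*

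PROOF. The first assertion is Baire's theorem. The second holds because real analytic, strongly convex functions are dense in $\mathcal C_n$. *Q.E.D.*

When $r_B=0$, the construction in (c) uses one control and a quadratic $f$, so density returns if $k$ is allowed to grow. Our argument uses compactness and gives no estimate of how fast $k$ must grow. The last result shows that a single extra state also removes the obstruction.

THEOREM 3. *Consider the problems* (P) *with $n+1$ states $(x,z)$, one control, one constraint, $E=1$ and $f(t,u)=u^2$. The functions $x_0\mapsto V(x_0,0)$ are dense in $\mathcal C_n$.*

PROOF. Let $\bar V=\max_{j\le J}h_j$ with each $h_j$ affine, and suppose that $|h_j|\le R$ on a given compact set. Keep $x$ constant throughout. On a first unit interval let $\dot z=-R$. On the $j$th of the next $J$ unit intervals take

$$\dot z=u/\epsilon^2,\qquad u+\epsilon(z-h_j(x))\ge0.$$

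On a last unit interval keep $z$ constant and add the running cost $z$.

After the first interval, $z$ never decreases. On the $j$th of the middle intervals, $\dot z\ge(h_j(x_0)-z)^+/\epsilon$. So the final value of $z$, and hence the cost, is at least $\bar V(x_0)-2Re^{-1/\epsilon}$.

On the other hand, the control $u=\epsilon(h_j(x_0)-z)^+$ on the middle intervals, with $u=0$ elsewhere, keeps $z\le\bar V(x_0)$ and $u\le2R\epsilon$. On the compact set we therefore have

$$\bar V(x_0)-2Re^{-1/\epsilon}\le V(x_0,0)\le\bar V(x_0)+4JR^2\epsilon^2,$$

and the result follows on letting $\epsilon\to0$. *Q.E.D.*
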